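\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Pythagoras for Factored Gossip DiLoCo:\\ A Short Proof of the Consensus Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factored Gossip DiLoCo saves blocking communication by letting workers disagree, and its main theorem bounds the expected disagreement by $2\eta^2\sigma^2H\bigl(1+\frac{\rho_2}{1-\rho_1}\bigr)$. We prove this theorem by applying one Pythagorean identity three times. Under the theorem's hypotheses, the disagreement of the outer gradients \emph{equals} the growth in the disagreement of the parameters during a round. The outer gradients therefore need no variance analysis of their own, which removes a stage of the original proof together with an incorrect identity used in it. The same lines cover twice the range of step sizes, allow random gossip, and give the exact worst case at every step.
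\end{abstract}

\section{Introduction}

Training over a slow network is efficient only if workers seldom wait for one another. DiLoCo \citep{diloco} has each worker take many local steps between global averages. Factored Gossip DiLoCo \citep{fgd} splits the average into two gossip operations: Mix1 acts on the parameters and runs in the background, while Mix2 acts on the outer gradients and blocks. Workers may then never agree exactly, and the main theoretical result of that paper, its Lemma~E.2, bounds how far apart they drift.

The original proof makes two separate stochastic estimates. One controls the disagreement of the parameters during the local steps. The other controls the disagreement of the outer gradients, by unrolling them into sums of gradients and noise.

In this paper, we obtain the second estimate from the first by a subtraction. What remains of the proof is three displayed lines, each an instance of the same identity. The only fact needed about the objective is that a gradient step is nonexpansive, and we prove this as well, so no result from the literature on distributed optimization is assumed.

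\section{Related Work}

\textbf{Consensus Error in Local SGD.}
With exact periodic averaging, bounds of order $\eta^2\sigma^2H$ were proved by \citet{kmr} and \citet{woodworth}. \citet{khaled} derive such a bound from pairwise differences and the nonexpansiveness of a gradient step, a classical fact that also underlies the stability analysis of \citet{hardt}. Our treatment of the local steps is their argument in matrix notation.

\textbf{Fluctuations of Local Updates.}
\citet{glasgow} and \citet{wang} study local SGD by comparing it with noiseless gradient descent from the same point. A comparison of this kind offers another way to bound the variance of an outer gradient. Our proof needs no auxiliary trajectory.

\textbf{Gossip with Local Steps.}
\citet{koloskova}, \citet{zhou} and \citet{cagnasso} analyze other combinations of gossip and local steps, under different hypotheses. The closest work is \citet{fgd}, whose proof is the only earlier one that we know for the bound considered here. The bound, the recursion across rounds, and the cancellation of the cross term in that recursion are theirs. Our contribution is to apply the same cancellation \emph{before} mixing, where it determines the disagreement of the outer gradients.

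\section{Preliminaries}

\textbf{Factored Gossip DiLoCo.}
There are $M$ workers, whose vectors form the columns of $d\times M$ matrices. The theorem concerns the version of the method with SGD as both optimizers. All columns of $Z_0$ equal a fixed point $x_0$, and round $r$ is
\begin{equation}\label{eq:alg}
\begin{aligned}
Y_{r,0}&=Z_r, & Y_{r,h+1}&=Y_{r,h}-\eta\,G_{r,h}\qquad(0\le h<H),\\
\Delta_r&=Y_{r,H}-Z_r,\qquad & Z_{r+1}&=Z_rW_{1,r}+\Delta_rW_{2,r}.
\end{aligned}
\end{equation}
Column $m$ of $G_{r,h}$ is a minibatch gradient of the objective $f$ at $y_{m,r,h}$, the $m$th column of $Y_{r,h}$. The columns $\Delta_{m,r}$ of $\Delta_r$ are the outer gradients, up to sign. The matrices $W_{1,r}$ and $W_{2,r}$ implement Mix1 and Mix2.

\textbf{Gossip-based Mixing.}
Let $J=\frac1M\one\one^\top$ and $\overline X=XJ$. The mixing matrices are symmetric and doubly stochastic, so they preserve $\overline X$. Their contraction factors $\rho_1,\rho_2\in[0,1]$ satisfy
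\begin{equation}\label{eq:rho}
\|XW_{i,r}-\overline X\|_F^2\le\rho_i\|X-\overline X\|_F^2
\qquad\text{for all }X\in\mathbb{R}^{d\times M},\quad i=1,2.
\end{equation}

\textbf{Consensus Error.}
For a square-integrable random matrix $X=[x_1,\dots,x_M]$, put
\begin{equation}\label{eq:V}
\V(X)=\E\Biggl[\frac1{M^2}\sum_{m,s=1}^M\|x_m-x_s\|^2\Biggr]
=\frac2M\,\E\|X-\overline X\|_F^2 .
\end{equation}

\section{The Pythagorean Argument}

Section~\ref{sec:idea} gives the bound and the idea of the proof, and Section~\ref{sec:compare} explains what has been removed from the original argument. The formal statement and complete proof are in Appendix~\ref{sec:proof}.

\subsection{Three Orthogonal Decompositions}\label{sec:idea}

Suppose that $f$ is convex and $L$-smooth, that the gradient noise has variance at most $\sigma^2$, and that in each round the workers' outer gradients have a common conditional mean. For $\eta\le1/L$ and $\rho_1<1$, the theorem of \citet{fgd} asserts that
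\begin{equation}\label{eq:source}
\V(Y_{r,h})\le2\eta^2\sigma^2H\Bigl(1+\frac{\rho_2}{1-\rho_1}\Bigr)
\qquad\text{for all }r,h.
\end{equation}

The functional $\V$ is a squared seminorm. In this seminorm, an increment whose columns have a common conditional mean is orthogonal to everything already known. The algorithm contains three such increments.
\begin{itemize}
\item \textbf{A local step} adds noise to an exact gradient step, so $\V$ grows by at most $2\eta^2\sigma^2$.
\item \textbf{A whole round before mixing} adds $\Delta_r$ to $Z_r$, so $\V(\Delta_r)=\V(Y_{r,H})-\V(Z_r)$. The first item already bounds this difference.
\item \textbf{The outer step} adds $\Delta_rW_{2,r}$ to $Z_rW_{1,r}$, so $\V(Z_{r+1})\le\rho_1\V(Z_r)+\rho_2\V(\Delta_r)$.
\end{itemize}
Summing a geometric series then gives \eqref{eq:source}.

\subsection{Comparison with the Original Proof}\label{sec:compare}

The first and third items appear in \citet{fgd} as separate computations. In place of the second, that paper unrolls each outer gradient, centers it, identifies the result with $-\eta$ times the sum of the $H$ noise vectors, and adds variances over steps and over workers.

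That identification is false in general for $H\ge2$, because early noise also changes the points at which later gradients are evaluated (Remark~\ref{rem:gap}). The subtraction above replaces this whole stage, and shows that its conclusion was correct.

\section{Conclusion and Future Work}

The consensus bound for Factored Gossip DiLoCo needs just one noise estimate, for a single local step. Orthogonality carries that estimate through the round and through both mixing operations, with no loss in the worst case (Remark~\ref{rem:sharp}). The common-mean hypothesis, which we inherit from the original statement, is strong, but the bound is false without it (Remark~\ref{rem:needed}). It would be useful to find conditions on the objective and the mixing matrices that can take its place.

\appendix
\section{Consensus Bound and Proof}\label{sec:proof}

Let $\F_{r,h}$ be generated by the stochastic gradients preceding step $h$ of round $r$ and by the mixing matrices of earlier rounds. The assumptions are those of \citet{fgd}, except that $f$ need not have a minimizer.
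\begin{description}
\item[Assumption 1] The objective $f:\mathbb{R}^d\to\mathbb{R}$ is convex, and $\nabla f$ exists and is $L$-Lipschitz.
\item[Assumption 2] At every point $y$, a minibatch gradient $g$ satisfies $\E g=\nabla f(y)$ and $\E\|g-\nabla f(y)\|^2\le\sigma^2$.
\item[Assumption 3] Each minibatch is a fresh draw from one distribution, independent of the past and of the other workers' draws.
\item[Assumption 4] In each round, $\mu_r=\E[\Delta_{m,r}\mid\F_{r,0}]$ does not depend on $m$.
\end{description}
Write $N_{r,h}=G_{r,h}-\nabla f(Y_{r,h})$, where maps on $\mathbb{R}^d$ act column by column. Given $\F_{r,h}$, the columns $n_{m,r,h}$ of this matrix are independent and centered, with second moments at most $\sigma^2$. Since $\nabla f$ is Lipschitz, all iterates are square integrable by induction.

The mixing matrices may be fixed or random. If they are random, we require that, conditionally on $\F_{r,0}$, the pair $(W_{1,r},W_{2,r})$ is independent of the gradients of round $r$ and satisfies \eqref{eq:rho} in expectation for each fixed $X$. Averaging over the matrices first, we get from \eqref{eq:rho} and \eqref{eq:V} that
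\begin{equation}\label{eq:mix}
\V(Z_rW_{1,r})\le\rho_1\V(Z_r),\qquad \V(\Delta_rW_{2,r})\le\rho_2\V(\Delta_r).
\end{equation}

We use two standard facts.

\begin{lemma}[Nonexpansiveness]\label{lem:step}
Under Assumption 1, the map $T(y)=y-\eta\nabla f(y)$ is $1$-Lipschitz for $0\le\eta\le2/L$.
\end{lemma}

\begin{proof}
If $f$ is $C^2$, the Jacobian $I-\eta\nabla^2f$ is symmetric with eigenvalues in $[1-\eta L,1]\subseteq[-1,1]$, which proves the claim. In general, convolve $f$ with a smooth probability density supported in the ball of radius $\varepsilon$ about $0$. The result is smooth, satisfies Assumption 1, and has gradient within $L\varepsilon$ of $\nabla f$. Let $\varepsilon\to0$.
\end{proof}

\begin{lemma}[Pythagoras]\label{lem:pyth}
Let $A,B$ be square-integrable random $d\times M$ matrices and let $\G$ be a $\sigma$-algebra. If $A$ is $\G$-measurable and the columns of $\E[B\mid\G]$ are all equal, then $\V(A+B)=\V(A)+\V(B)$.
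\end{lemma}

\begin{proof}
Each cross term vanishes:
$\E\langle a_m-a_s,\,b_m-b_s\rangle=\E\langle a_m-a_s,\,\E[b_m-b_s\mid\G]\rangle=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions 1--4 hold, let $0\le\eta\le2/L$ and $\rho_1,\rho_2\in[0,1]$, and put $c=2\eta^2\sigma^2(1-\frac1M)$. For all $r\ge0$ and $0\le h\le H$, the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
\V(Y_{r,h})\le c\Biggl(h+\rho_2H\sum_{k=0}^{r-1}\rho_1^k\Biggr),
\end{equation}
where $0^0=1$. In particular, \eqref{eq:source} holds whenever $\rho_1<1$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:pyth} three times.

\emph{A local step.} Take $Y_{r,h+1}=T(Y_{r,h})-\eta N_{r,h}$ and $\G=\F_{r,h}$. The map $T$ increases no pairwise distance, and each of the $M(M-1)$ pairs $m\ne s$ has $\E\|n_{m,r,h}-n_{s,r,h}\|^2\le2\sigma^2$. Hence
\begin{equation}\label{eq:one}
\V(Y_{r,h+1})=\V(T(Y_{r,h}))+\eta^2\V(N_{r,h})\le\V(Y_{r,h})+c,
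\end{equation}
and so $\V(Y_{r,h})\le\V(Z_r)+ch$ for $0\le h\le H$.

\emph{A whole round.} Take $Y_{r,H}=Z_r+\Delta_r$ and $\G=\F_{r,0}$. Assumption 4 is the hypothesis of the lemma, so
\begin{equation}\label{eq:two}
\V(\Delta_r)=\V(Y_{r,H})-\V(Z_r)\le cH.
\end{equation}

\emph{The outer step.} Take $Z_{r+1}=Z_rW_{1,r}+\Delta_rW_{2,r}$, with $\G$ generated by $\F_{r,0}$, $W_{1,r}$ and $W_{2,r}$. The matrices are conditionally independent of $\Delta_r$, so $\E[\Delta_rW_{2,r}\mid\G]=\mu_r\one^\top W_{2,r}=\mu_r\one^\top$. With \eqref{eq:mix} and \eqref{eq:two}, the lemma gives
\begin{equation}\label{eq:three}
\V(Z_{r+1})=\V(Z_rW_{1,r})+\V(\Delta_rW_{2,r})\le\rho_1\V(Z_r)+\rho_2cH.
\end{equation}

Since $\V(Z_0)=0$, it follows that $\V(Z_r)\le\rho_2cH\sum_{k=0}^{r-1}\rho_1^k$. Adding $ch$ proves \eqref{eq:main}. For \eqref{eq:source}, use $c\le2\eta^2\sigma^2$, $h\le H$ and $\sum_{k\ge0}\rho_1^k=1/(1-\rho_1)$.
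\end{proof}

\begin{remark}[Boundary case]
The theorem includes $\rho_1=1$, where it reads $\V(Y_{r,h})\le c(h+\rho_2Hr)$. For DiLoCo itself $\rho_2=0$, and we recover the bound $2\eta^2\sigma^2H$ of \citet{khaled}.
\end{remark}

The examples below are not needed for the proof. In each, $d=1$, $M\ge2$, and the gradient noise consists of independent, uniformly random values $\pm\sigma$ with $\sigma>0$.

\begin{remark}[Sharpness]\label{rem:sharp}
Take $f=0$ and $W_{i,r}=\sqrt{\rho_i}\,I+(1-\sqrt{\rho_i})J$. Then Assumptions 1--4 hold with $\mu_r=0$, the map $T$ is the identity, and \eqref{eq:rho} is an equality. So are \eqref{eq:one}--\eqref{eq:three}, and therefore \eqref{eq:main} is attained for every $r$ and $h$.
\end{remark}

\begin{remark}[Assumption 4 cannot be dropped]\label{rem:needed}
Take $f(y)=y^2/2$, $\eta=L=1$, $W_{1,r}=J$ and $W_{2,r}=I$. Assumptions 1--3 hold, with $\rho_1=0$ and $\rho_2=1$. Here $T=0$, so $Z_{r+1}=(\overline Z_r-Z_r)-N_{r,H-1}$. Lemma~\ref{lem:pyth} gives $\V(Z_{r+1})=\V(Z_r)+c$. Thus $\V(Z_r)=cr$ is unbounded, and \eqref{eq:source} fails.
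\end{remark}

\begin{remark}[The identity in the original proof]\label{rem:gap}
To bound $\V(\Delta_r)$, \citet{fgd} use the identity
\[
\Delta_{m,r}-\E[\Delta_{m,r}\mid\F_{r,0}]=-\eta\sum_{h=0}^{H-1}n_{m,r,h}.
\]
Take $f(y)=y^2/2$, $H=2$, $0<\eta\le1$ and $W_{1,r}=W_{2,r}=J$. The workers begin every round at a common point, so all four assumptions hold. The left side is $-\eta\bigl((1-\eta)n_{m,r,0}+n_{m,r,1}\bigr)$, which differs from the right side by $\eta^2n_{m,r,0}\ne0$.
\end{remark}

\end{document}
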